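\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\main}{\mathrm{main}}
\newcommand{\aux}{\mathrm{aux}}

\title{A Short Proof of the Lyapunov Formula for Auxiliary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a network on an auxiliary task can lower its error on the task of interest. For teacher-student networks with $K$ hidden units and $N$ inputs, Milanesio, Ingrosso and Osella expressed the steady-state errors of online stochastic gradient descent through a $K\times K$ Lyapunov equation. They reached it by a formal expansion and reduction of a $KN\times KN$ covariance matrix. We give a one-page proof that uses neither this matrix nor the Hessian of the loss. A single exact $K\times K$ identity is applied twice. Along the teacher directions it shows that the fluctuations contribute nothing to leading order, and orthogonally to them it becomes the Lyapunov equation. The proof controls every remainder and covers linear, erf and ReLU networks together. As complements, we verify the steady-state assumption for runs started near the teacher, and we prove that the optimal auxiliary weight is below $1/2$ without the commutation assumption used previously.
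\end{abstract}

\section{Introduction}

An auxiliary task affects online learning in two ways. It adds a force that pulls the shared weights towards their optimum, and it adds noise through its own labels. The final error on the main task is set by the balance of the two.

\citet{mio} computed this balance for two-layer teacher-student networks with large input dimension and small learning rate. Their main result gives the error of each task in terms of the solution of a $K\times K$ Lyapunov equation. It contains their relation between the main and auxiliary errors, the single-task error for a general activation, and the leading-order formula for linear networks. To derive it, they expand the sample gradient using the sample Hessian, truncate a recursion for the covariance of all $KN$ weights, remove a term involving the mean of the weights by a stability condition, and factor the population Hessian as a Kronecker product. They treat linear networks by a separate calculation.

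We show that these steps can be skipped. The generalization error depends on the weights only through the $K$ pre-activations, so we work with those from the start. The difference between student and teacher pre-activations has two parts. The part coming from inputs orthogonal to the teacher is independent of the teacher's pre-activations, so its averages factor exactly. The other part receives only a fraction $K/N$ of the noise, and positivity disposes of it. Only the first derivative of the activation appears, so ReLU needs no special treatment.

The result is Theorem~\ref{thm:main}, and its whole proof is Appendix~\ref{app:proof}. Appendices~\ref{app:two} and~\ref{app:conv} contain consequences and complements that the proof does not use.

\subsection{Previous literature}

\paragraph{Auxiliary learning.} The use of related tasks to improve generalization goes back to \citet{caruana} and \citet{baxter}. The model and the error formulas studied here are due to \citet{mio}. Theirs is the only earlier derivation of the general formula that we know of.

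\paragraph{Adaptive filters.} The energy-conservation method obtains the steady-state error of a filter from an exact one-step balance, without solving for the transient \citep{yousef,sayed}. We follow this strategy. Our calculation for the linear model is the classical one for least mean squares.

\paragraph{Teacher-student.} The description of online learning by Gaussian pre-activations is due to \citet{saad95} and \citet{biehl}. \citet{saad96} studied label noise, and \citet{goldt} computed the final error for erf and linear units. The split of the weights along and orthogonally to the teacher is standard. In particular, \citet{arnaboldi} derive the evolution of the orthogonal covariance under gradient flow.

\paragraph{Fluctuation-dissipation.} Lyapunov equations for stochastic gradient descent (SGD) are classical \citep{pflug,mandt}. Recent rigorous treatments use characteristic functions \citep{chen} or a chain of couplings \citep{zhang}. These two works assume fixed dimension and global strong convexity or contraction, which are not available here. Our starting identity is a partial trace of the exact second-moment relation of \citet{yaida}. Setting to zero the drifts of parallel and perpendicular components is also a known device in queueing theory \citep{eryilmaz}. What we add is that, in this model, these two balances and Gaussian independence already determine every task error.

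\section{Steady states in the teacher-student framework}

\subsection{Problem setup}

For an input $x\sim\mathcal N(0,I_N)$, the student and the teacher have pre-activations $h=Wx/\sqrt N$ and $h^*=W^*x/\sqrt N$, where $W,W^*\in\R^{K\times N}$. There are finitely many tasks. Task $a$ has a fixed readout $v_a\in\R^K$, shared by student and teacher, a weight $\alpha_a>0$ and a noise level $\sigma_a$. Its output, residual and generalization error are
\[
f_a(h)=\sum_{i=1}^K v_{ai}\,g(h_i),\qquad e_a=f_a(h)-f_a(h^*),\qquad \epsilon_a=\E_x[e_a^2].
\]
The activation $g$ is locally Lipschitz, and $g'$ is polynomially bounded and continuous almost everywhere. This includes the identity, erf and ReLU.

Each step of SGD draws a fresh input and independent standard normal variables $z_a$, and sets
\[
W'=W-\mu\nabla_W\mathcal L,\qquad \mathcal L=\frac12\sum_a\alpha_a(e_a-\sigma_az_a)^2 .
\]
The \emph{two-task model} of \citet{mio} has readouts $v_\main=v$ and $v_\aux=u$, weights $\alpha$ and $\beta$, and a common noise level $\sigma$. A task of weight zero does not affect training, so $\beta=0$ is the case of a single task.

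\subsection{The large-input limit}

All limits are taken along a sequence with $\mu\to0$, $N\to\infty$ and $T=W^*W^{*\top}/N\to I_K$. The other parameters stay fixed, and no relation between $\mu$ and $N$ is required. We write $|\cdot|$ for the Euclidean or Frobenius norm, and put
\[
\Delta=\frac{W-W^*}{\sqrt N},\qquad d=\Delta x=h-h^*,\qquad \eta=\frac{\mu}{N}.
\]
One step then reads
\begin{equation}\label{eq:step}
\Delta'=\Delta-\eta\,\xi x^\top,\qquad \xi=\sum_a\alpha_a(e_a-\sigma_az_a)\nabla f_a(h)\in\R^K .
\end{equation}

Let $\Pi_\parallel$ be the orthogonal projection onto the row space of $W^*$, and let $\Pi_\perp=I_N-\Pi_\parallel$. They split $d$ into $d_\parallel=\Delta\Pi_\parallel x$ and $d_\perp=\Delta\Pi_\perp x$. Orthogonal components of $x$ are independent, so
\begin{equation}\label{eq:indep}
\text{given $\Delta$, the vector $d_\perp$ is centered and independent of $(h^*,d_\parallel)$.}
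\end{equation}
Let $\Pi$ be either projection and $d_\Pi$ the corresponding part of $d$. Squaring \eqref{eq:step} gives the exact $K\times K$ identity
\begin{equation}\label{eq:balance}
\boxed{\ \frac{\Delta'\Pi\Delta'^\top-\Delta\Pi\Delta^\top}{\eta}
=-\xi d_\Pi^\top-d_\Pi\xi^\top+\mu\,\frac{|\Pi x|^2}{N}\,\xi\xi^\top .\ }
\end{equation}

A \emph{steady state near the teacher} is a sequence of random matrices $\Delta$, independent of the fresh sample, such that
\begin{itemize}
\item[(S1)] $\E|\Delta|^2=O(\mu)$, and $\E|\Delta|^p=o(\mu)$ for every $p\ge4$;
\item[(S2)] the left side of \eqref{eq:balance} has mean $o(\mu)$ for both projections.
\end{itemize}
These conditions make precise the standing assumptions of \citet[Appendix D.1]{mio}. They posit a weight covariance of order $\mu$ and neglect higher powers of the fluctuations, which we express as (S1). They also impose exact stationarity of the covariance, which implies (S2).

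\section{Results}

The results involve the $K\times K$ matrices
\[
(P_a)_{ij}=v_{ai}v_{aj}\,\E_{h\sim\mathcal N(0,I_K)}[g'(h_i)g'(h_j)],\qquad
P=\sum_a\alpha_aP_a,\qquad S=\sum_a\alpha_a^2\sigma_a^2P_a,
\]
and the Lyapunov equation
\begin{equation}\label{eq:lyap}
P\tilde C+\tilde CP=\mu S .
\end{equation}
The matrix $P$ may be singular. However, $0\preceq\alpha_aP_a\preceq P$, so $P_a$ vanishes on $\ker P$. Hence the integral
\begin{equation}\label{eq:Y}
Y_a=\int_0^\infty e^{-sP}P_a\,e^{-sP}\,ds\succeq0
\quad\text{converges and satisfies}\quad PY_a+Y_aP=P_a .
\end{equation}
In particular, $\mu\sum_a\alpha_a^2\sigma_a^2Y_a$ solves \eqref{eq:lyap}.

\subsection{Linear model}

The case $g(y)=y$ shows the mechanism without any approximation. Here $P_a=v_av_a^\top$, and $\xi$ is $Pd$ plus an independent centered vector of covariance $S$. Add the two identities \eqref{eq:balance} and use $\E[|x|^2xx^\top]=(N+2)I_N$. For $D_t=\E[\Delta_t\Delta_t^\top]$ this gives
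\[
\eta^{-1}(D_{t+1}-D_t)=-PD_t-D_tP+\mu S+\mu(1+2/N)\,PD_tP .
\]
In an eigenbasis of $P$, with eigenvalues $p_i$, the entries evolve separately. Only those with $p_i,p_j>0$ enter $\E\epsilon_a=\tr(P_aD_t)$. For small $\mu$ they converge, from any initial weights, to
\[
\frac{\mu S_{ij}}{p_i+p_j-\mu(1+2/N)p_ip_j}=\tilde C_{ij}+O(\mu^2).
\]
The limiting error is therefore $\tr(P_a\tilde C)+O(\mu^2)$ for every $N$. In the two-task model with $|u|=|v|$ and $\rho=u\cdot v/|v|^2$, evaluating the trace (Appendix~\ref{app:linear}) recovers the closed form of \citet{mio},
\begin{equation}\label{eq:linear}
\lim_{t\to\infty}\E\epsilon_\main=\frac{\mu\sigma^2|v|^2}{2}\,
\frac{\alpha^2+\alpha\beta(1-\rho^2)+\rho^2\beta^2}{\alpha+\beta}+O(\mu^2).
\end{equation}
For $\alpha=1$ and $\rho\ne0$, the leading term is smallest at $\beta=\sqrt2-1$.

\subsection{Nonlinear activation functions}

The following is the main result of \citet{mio}, stated for any number of tasks and any noise levels.

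\begin{theorem}\label{thm:main}
In every steady state near the teacher, for every task $a$ and every solution $\tilde C$ of \eqref{eq:lyap},
\[
\E\,\epsilon_a=\tr(P_a\tilde C)+o(\mu).
\]
\end{theorem}

The proof, in Appendix~\ref{app:proof}, has one new issue to handle. The constant matrix $P$ of the linear model is replaced by a random matrix $A(h^*)\succeq0$, which is correlated with $d$. For $\Pi_\perp$ there is no correlation, by \eqref{eq:indep}, and \eqref{eq:balance} averages to the Lyapunov equation. For $\Pi_\parallel$ the noise term of \eqref{eq:balance} is negligible, and hence so is $\E[d_\parallel^\top Ad_\parallel]$. This quantity is the weighted sum of the contributions of $d_\parallel$ to the task errors, so the correlation never has to be computed.

\medskip
\noindent\textit{A note on initialization.} Like the original result, Theorem~\ref{thm:main} concerns runs that have reached a neighborhood of the teacher. In Appendix~\ref{app:conv} we show that the time averages of such runs do satisfy (S1) and (S2).

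\begin{proposition}\label{prop:conv}
Suppose that $g$ is not a polynomial of degree at most two, and that every hidden unit has a nonzero weight in some readout. Then there is $r_0>0$, independent of $\mu$ and $N$, with the following property. Start SGD at $|\Delta_0|\le r_0/2$, let $\tau$ be the first time that $|\Delta_t|>r_0$, and let $N/\mu^2\ll M\ll N^2/\mu^2$. Then $\mathbb P(\tau\le M)\to0$. Moreover, if $t$ is drawn independently and uniformly from $\{0,\dots,M-1\}$, then $\Delta_t$ conditioned on $t<\tau$ is a steady state near the teacher.
\end{proposition}

\subsection{Consequences for auxiliary learning}

\citet{mio} make three observations about the two-task model. In this subsection, $\epsilon_a$ stands for the leading term $\tr(P_a\tilde C)$. Put
\[
G_a=\tr P_a=|v_a|^2\,\E_{y\sim\mathcal N(0,1)}[g'(y)^2],\qquad \epsilon_0=\frac{\mu\sigma^2G_\main}{2}.
\]
The Gaussian average equals $1$, $2/(\pi\sqrt3)$ and $1/2$ for the identity, $\operatorname{erf}(y/\sqrt2)$ and ReLU, respectively. The first two observations follow from \eqref{eq:lyap} as in their paper.

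\paragraph{Observation 1: equal weights.} If $\alpha=\beta$, then $\tilde C=\mu\sigma^2\alpha I/2$ is a solution. Thus $\epsilon_\main=\alpha\epsilon_0$, and $\epsilon_\aux$ has the same value when $|u|=|v|$.

\paragraph{Observation 2: the sum rule.} The trace of \eqref{eq:lyap} gives
\[
\alpha\epsilon_\main+\beta\epsilon_\aux=\frac{\mu\sigma^2}{2}\big(\alpha^2G_\main+\beta^2G_\aux\big),
\]
which is $\epsilon_0(\alpha^2+\beta^2)$ when $|u|=|v|$. For one task of weight $1$, the same trace shows that the error is $\epsilon_0$.

\paragraph{Observation 3: the optimal weight.} For $\alpha=1$, \citet{mio} find numerically that the best $\beta$ is below $1/2$, and they derive this when $P_\main$ and $P_\aux$ commute. Appendix~\ref{app:beta} removes that assumption.

\begin{proposition}\label{prop:beta}
Let $\alpha=1$ and $\sigma\neq0$. If $P_\main P_\aux=0$, then $\epsilon_\main=\epsilon_0$ for every $\beta\ge0$. Otherwise $\epsilon_\main<\epsilon_0$ exactly when $0<\beta<1$, the minimum over $\beta\ge0$ is attained, and every minimizer lies in $(0,1/2)$.
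\end{proposition}

\section{Discussion and Future Work}

The Lyapunov formula comes from two properties of the model. Almost all of the gradient noise enters in directions that the teacher ignores, and in those directions the input is independent of the slopes $g'(h_i^*)$. This also explains why the Kronecker factorization of the Hessian leads to the right answer although it fails along the teacher. For one erf unit, the curvature along the teacher is a third of the curvature in the other directions, but the error does not see this at leading order.

We have not addressed the transient, which \citet{mio} describe by order-parameter equations, or the question of which initializations reach the teacher. Neither enters their steady-state formula. Identity \eqref{eq:balance} remains exact for a student wider than its teacher, so the same two balances may be useful in that setting.

\appendix
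\section*{Appendix}

\section{Proof of the Lyapunov formula}\label{app:proof}

We use dominated convergence in the following form.
\begin{itemize}
\item[(G)] If centered Gaussian vectors of a fixed dimension have covariances $\Sigma_n\to\Sigma$, then the mean of any polynomially bounded Borel function that is continuous $\mathcal N(0,\Sigma)$-almost everywhere converges to its mean under $\mathcal N(0,\Sigma)$.
\end{itemize}
To see this, realize the vectors as $\Sigma_n^{1/2}$ times one standard normal vector. Now set
\[
\gamma_a=\nabla f_a(h^*),\qquad A=\sum_a\alpha_a\gamma_a\gamma_a^\top,\qquad \zeta=-\sum_a\alpha_a\sigma_az_a\gamma_a .
\]
Since $T\to I$, (G) gives $\E\gamma_a\gamma_a^\top\to P_a$, $\E A\to P$ and $\E\zeta\zeta^\top\to S$. We may assume that $I/2\preceq T\preceq2I$.

\paragraph{Freezing the slopes.} Fix $\Delta$, put $r=|\Delta|$, and let $\|\cdot\|_p$ be the $L^p$ norm over $(x,z)$. The vector $d$ is Gaussian with $\|d\|_2=r$, so $\|d\|_p\le c_pr$. Let $\omega$ denote a nondecreasing, polynomially bounded function with $\omega(0+)=0$. It may change from line to line, but it does not depend on $\mu$, $N$ or $\Delta$. For each fixed $p$,
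\[
\|\nabla f_a(h^*+sd)-\gamma_a\|_p\le\omega(r)\qquad(0\le s\le1).
\]
Indeed, the left side is polynomially bounded in $r$. It tends to zero along any sequence with $r\to0$, by (G) applied to $(h^*,sd)$ on subsequences where $T$ converges. Insert $e_a=\int_0^1\nabla f_a(h^*+sd)^\top d\,ds$ into \eqref{eq:step}. H\"older's inequality then lets us replace each gradient by $\gamma_a$:
\begin{equation}\label{eq:freeze}
\|e_a-\gamma_a^\top d\|_2\le r\,\omega(r),\qquad
\|\E_z\xi-Ad\|_2\le r\,\omega(r),\qquad
\|\xi\xi^\top-\zeta\zeta^\top\|_2\le\omega(r).
\end{equation}

Now average \eqref{eq:balance} over $(x,z)$. Terms containing both $d_\parallel$ and $d_\perp$ vanish by \eqref{eq:indep}. The factor $|\Pi x|^2/N$ tends in $L^2$ to $\theta_\Pi$, where $\theta_\parallel=0$ and $\theta_\perp=1$. By \eqref{eq:freeze} and Cauchy--Schwarz,
\begin{equation}\label{eq:drift}
\eta^{-1}\E_{x,z}\big[\Delta'\Pi\Delta'^\top-\Delta\Pi\Delta^\top\big]
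=-\E_x\big[Ad_\Pi d_\Pi^\top+d_\Pi d_\Pi^\top A\big]+\mu\theta_\Pi S+\mathcal R,
\end{equation}
where $|\mathcal R|\le(r^2+\mu)\omega(r)+o(\mu)$, uniformly in $\Delta$.

For every $\delta>0$ we have $\omega(r)\le\delta+c_\delta r^p$ with some $p\ge4$. Hence (S1) gives $\E[(r^2+\mu)\omega(r)]=o(\mu)$. So in a steady state $\mathcal R$ has mean $o(\mu)$, and by (S2) so does the left side of \eqref{eq:drift}.

\paragraph{Along the teacher.} Take $\Pi=\Pi_\parallel$ in \eqref{eq:drift}, average over $\Delta$, and take the trace:
\begin{equation}\label{eq:par}
\sum_a\alpha_a\,\E(\gamma_a^\top d_\parallel)^2=o(\mu).
\end{equation}
The summands are nonnegative, so each of them is $o(\mu)$.

\paragraph{Orthogonally to the teacher.} Take $\Pi=\Pi_\perp$, and put $C=\E[d_\perp d_\perp^\top]$, which is $O(\mu)$ by (S1). The matrix $A$ depends only on $h^*$, which is independent of $d_\perp$. The average of \eqref{eq:drift} is therefore
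\begin{equation}\label{eq:perp}
PC+CP=\mu S+o(\mu).
\end{equation}

\paragraph{The errors.} By \eqref{eq:freeze}, \eqref{eq:indep} and \eqref{eq:par},
\[
\E\epsilon_a=\E(\gamma_a^\top d_\parallel)^2+\E(\gamma_a^\top d_\perp)^2+o(\mu)=\tr(P_aC)+o(\mu).
\]
Finally, put $X=C-\tilde C$. Equations \eqref{eq:lyap} and \eqref{eq:perp} give $PX+XP=o(\mu)$, so by \eqref{eq:Y}
\[
\tr(P_aX)=\tr\big(Y_a(PX+XP)\big)=o(\mu).
\]
This proves Theorem~\ref{thm:main}.\qed

\section{The two-task model}\label{app:two}

Write $Y=Y_\aux$. Since $S=\sigma^2\big(\alpha P-\beta(\alpha-\beta)P_\aux\big)$, one solution of \eqref{eq:lyap} is $\tilde C=\mu\sigma^2\big(\alpha I/2-\beta(\alpha-\beta)Y\big)$. Thus
\begin{equation}\label{eq:gain}
\tr(P_\main\tilde C)=\frac{\mu\sigma^2}{2}\big(\alpha G_\main-\beta(\alpha-\beta)\phi\big),\qquad \phi=2\tr(P_\main Y).
\end{equation}

\subsection{Closed form for the linear model}\label{app:linear}

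Rescaling $u$ and $v$ by a common factor leaves $Y$ unchanged, so take $|u|=|v|=1$. Then $Pv=\alpha v+\beta\rho u$ and $Pu=\alpha\rho v+\beta u$. Write $Y_{vu}=v^\top Yu$, and similarly for the other pairs. The trace of $PY+YP=uu^\top$ gives $\alpha Y_{vv}+\beta Y_{uu}=1/2$. Evaluating the same equation on the pairs $(v,u)$ and $(v,v)$ then gives
\[
(\alpha+\beta)Y_{vu}+\rho/2=\rho,\qquad 2\alpha Y_{vv}+2\beta\rho Y_{vu}=\rho^2 .
\]
Hence $2Y_{vv}=\rho^2/(\alpha+\beta)$. Restoring the norm, $\phi=|v|^2\rho^2/(\alpha+\beta)$, and \eqref{eq:gain} is the leading term of \eqref{eq:linear}. For $\alpha=1$, the gain is proportional to $\beta(1-\beta)/(1+\beta)$, which is largest at $\beta=\sqrt2-1$.

\subsection{The optimal auxiliary weight}\label{app:beta}

We prove Proposition~\ref{prop:beta}. Let $\alpha=1$ and $\beta>0$. By \eqref{eq:Y},
\[
\phi=2\int_0^\infty\tr\big(P_\main e^{-sP}P_\aux e^{-sP}\big)\,ds,
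\]
and the integrand is nonnegative. If $P_\main P_\aux=0$, all these matrices commute and $\phi=0$. Otherwise the integrand is positive at $s=0$, so $\phi>0$. The gain $\beta(1-\beta)\phi$ is then positive exactly on $(0,1)$. It tends to zero at both ends, because $\phi\le2\tr(PY)=G_\aux$, and so it attains its maximum.

Restrict all matrices to the range of $P$, which does not depend on $\beta>0$. There $P\succ0$, and the map $L(X)=PX+XP$ is invertible and self-adjoint. Put $Z=Y_\main$. From $L(Z+\beta Y)=P$ we get
\[
Z+\beta Y=I/2 .
\]
So the positive semidefinite matrices $Y$ and $Z$ commute, whether or not $P_\main$ and $P_\aux$ do. Differentiating $L(Y)=P_\aux$ in $\beta$ gives $L(\partial_\beta Y)=-P_\aux Y-YP_\aux$. Using $P_\main=L(Z)$ and $P_\aux=L(Y)$, we find
\[
\phi=4\tr(PYZ),\qquad
\partial_\beta\phi=2\tr\big(Z\,L(\partial_\beta Y)\big)=-4\tr(P_\aux YZ)=-8\tr(PY^2Z).
\]
Since $\phi>0$, we have $YZ\ne0$. Then $Y^2Z$ is nonzero and positive semidefinite, and $\partial_\beta\phi<0$. The derivative of the gain, $(1-2\beta)\phi+\beta(1-\beta)\partial_\beta\phi$, is therefore negative on $[1/2,1)$.\qed

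\section{Convergence to a steady state}\label{app:conv}

We prove Proposition~\ref{prop:conv}, with the notation of Appendix~\ref{app:proof}. All statements hold far enough along the sequence, and $c$ denotes constants independent of $\mu$ and $N$.

\paragraph{Curvature at the teacher.} We claim that there is $\lambda>0$ such that
\begin{equation}\label{eq:coercive}
\E_x[d^\top Ad]\ge\lambda|\Delta|^2\quad\text{for all }\Delta .
\end{equation}
Bounds of this kind appear in \citet{zhong}. If the claim fails, the left side tends to zero along a subsequence with $|\Delta|=1$ on which the covariance of $(h^*,d)$ converges. Realize the limit law as $h_i^*=x_i$ and $d=Bx$, with $x\sim\mathcal N(0,I_{2K})$ and $|B|=1$. By (G), for every $a$,
\[
\sum_{k\le K,\ l\le2K}v_{ak}B_{kl}\,g'(x_k)\,x_l=0\quad\text{almost surely.}
\]
Let $\psi$ be the component of $g'$ orthogonal to the affine functions in Gaussian $L^2$. It is nonzero by hypothesis. Multiply by $\psi(x_i)x_j$, with $i\le K$ and $j\ne i$, and average. Terms with $k\ne i$ vanish because $g'(x_k)x_l$ is affine in $x_i$. Terms with $k=i$ and $l\ne j$ vanish because they are odd in $x_j$. Thus $v_{ai}B_{ij}\E\psi^2=0$.

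What remains is $\sum_iv_{ai}B_{ii}\,x_ig'(x_i)=0$. The variables $x_ig'(x_i)$ are independent. They are not constant, since $g'$ is bounded near zero and is not zero almost everywhere. Taking the variance gives $v_{ai}B_{ii}=0$. Every $i$ has some $v_{ai}\ne0$, so $B=0$, a contradiction.

\paragraph{Staying near the teacher.} Put $q=|\Delta|^2$ and $q'=|\Delta'|^2$. Sum the traces of \eqref{eq:drift} over the two projections, and choose $r_0$ so small that the term $r^2\omega(r)$ is absorbed by \eqref{eq:coercive}. For $q\le r_0^2$ we get
\begin{equation}\label{eq:q}
\E_{x,z}[q'-q]\le\eta(c\mu-\lambda q),\qquad \E_{x,z}(q'-q)^2\le c\eta^2 .
\end{equation}
The second bound follows from $q'-q=\eta\big(-2\xi^\top d+\mu|\xi|^2|x|^2/N\big)$. For $b\ge0$, the function $F_b(q)=(q-b)_+^2$ has a $2$-Lipschitz derivative, so
\begin{equation}\label{eq:F}
\E_{x,z}[F_b(q')-F_b(q)]\le2\eta\,(q-b)_+(c\mu-\lambda q)+c\eta^2 .
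\end{equation}
Take $b=r_0^2/4$. Then $F_b(q_0)=0$, and for small $\mu$ the first term on the right is nonpositive. Summing up to time $M\wedge\tau$ gives $\E F_b(q_{M\wedge\tau})\le cM\eta^2\to0$. Hence $\mathbb P(\tau\le M)\to0$ and $\E q_{M\wedge\tau}^2=O(1)$.

\paragraph{Time averages.} Let $\langle\cdot\rangle$ denote the mean over the law in the proposition and a fresh sample. If $\Phi(\Delta)$ is any of $\Delta\Pi\Delta^\top$, $q$ and $q^2$, the increments telescope:
\[
\big\langle\Phi(\Delta')-\Phi(\Delta)\big\rangle
=\frac{\E[\Phi(\Delta_{M\wedge\tau})-\Phi(\Delta_0)]}{\E[M\wedge\tau]}=O(1/M)=o(\eta\mu).
\]
The first choice is (S2). The second, with \eqref{eq:q}, gives $\langle q\rangle=O(\mu)$. The third, with \eqref{eq:F} at $b=0$, gives
\[
2\lambda\langle q^2\rangle\le2c\mu\langle q\rangle+c\mu/N+o(\mu)=o(\mu).
\]
Since $q\le r_0^2$, all higher moments are $o(\mu)$ as well. This is (S1).\qed

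\paragraph{Untrained outputs.} One may also ask for $\epsilon_\aux$ when $\beta=0$. The Lyapunov equation does not determine it in general: in the linear model with $u\perp v$, that output never moves. Suppose, however, that the trained tasks satisfy the hypotheses of Proposition~\ref{prop:conv}. Applied to $\Delta\Pi_\parallel$, the bound \eqref{eq:coercive} turns \eqref{eq:par} into $\E|\Delta\Pi_\parallel|^2=o(\mu)$. Applied to $\Delta\Pi_\perp$, it shows that $P\succ0$. The last step of Appendix~\ref{app:proof} then works for any readout, so Theorem~\ref{thm:main} holds for untrained outputs too.

\end{document}
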